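# A Short Convergence Proof for the Memory Gradient Projection Method for the Split Feasibility Problem

Claude

*Autonomous unpublished manuscript*

Qu and Liu proved that their memory gradient projection method and its halfspace relaxation converge to a solution of a consistent split feasibility problem in Euclidean space, provided that the inertial parameters satisfy $0\le\theta_k\le\theta<1$ and $\sum_k\theta_k\|x^k-x^{k-1}\|^2<\infty$. We give one short proof of both theorems under the same assumptions. A change of variables turns the two-step iteration into a one-step inequality, so the usual lemma on second-order recursive inequalities is not needed. For the relaxed method, a reflection replaces the boundedness of subgradients.

## 1. Introduction

Let $C\subset\mathbb R^N$ and $Q\subset\mathbb R^M$ be nonempty closed convex sets, and let $A$ be a real $M\times N$ matrix. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point of

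$$S=\{x\in C\mid Ax\in Q\}. \tag{1}$$

It models inverse problems with constraints on both the unknown and its measurements. In tomography, for instance, $C$ may consist of the nonnegative images and $Q$ of the admissible data.

Byrne [2] solved the SFP by the CQ algorithm, and Yang [3] replaced its projections by projections onto halfspaces. López et al. [4] gave a step size that does not involve $\|A\|$; see also [5]. Qu and Liu [6] combined this step size with the extrapolation $y^k=x^k+\theta_k(x^k-x^{k-1})$. Their Theorems 7 and 10 state that the exact and the relaxed method converge to a point of $S$ when $S\ne\emptyset$ and

$$0\le\theta_k\le\theta<1,\qquad \sum_{k\ge1}\theta_k\|x^k-x^{k-1}\|^2<\infty. \tag{2}$$

Their proofs follow the standard route for inertial methods, due to Alvarez and Attouch [7]. One derives an inequality

$$\varphi_{k+1}-\varphi_k\le\theta_k(\varphi_k-\varphi_{k-1})+\delta_k$$

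for $\varphi_k=\|x^k-z\|^2$, $z\in S$, with $\delta_k$ summable. A separate lemma [7, 8] shows first that the positive parts $[\varphi_{k+1}-\varphi_k]_+$ are summable and then that $\varphi_k$ converges. One then returns to the projection estimate to show that the residuals vanish. The shortest earlier arguments that we know take this route; a compact version of its scalar part appears in the proof of [9, Theorem 4]. For the relaxed method one also uses the boundedness of subgradients on bounded sets, as in [6] and [5, Example 2.10].

In this paper, we follow instead the point $u^k$ at which the iteration would come to rest if, from step $k$ on, only the extrapolations were performed. This simplifies the proof in three ways. (1) The squared distance from $u^k$ to a solution, plus a multiple of the tail of the series in (2), is nonincreasing. This one fact gives boundedness, vanishing residuals, and convergence of the whole sequence, with no second-order recursion and no positive parts. (2) A one-line reflection inequality makes any bound on subgradients unnecessary. (3) The exact and the relaxed method have the same proof, except for one sentence.

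Auxiliary points of this kind are not new. They are familiar from the analysis of Nesterov's method. For constant $\theta_k$, our $u^k$ is the point used by Ghadimi et al. [10] for the heavy ball method, and variable parameters are treated in [11]. The weights $s_k$ below are, up to an index shift, those of Attouch and Cabot [12], who also used them for monotone inclusions [13]. Adding the tail of a convergent series is the usual device for quasi-Fejér sequences [14], and the projection estimate (10) is standard [4, 5]. Our contribution is the observation that, under (2), the auxiliary sequence alone carries the whole convergence proof, together with the use of the reflection.

Section 2 contains two elementary lemmas. Sections 3 and 4 treat the exact and the relaxed method, respectively, and Section 5 concludes.

## 2. Preliminaries

We write $P_\Omega$ for the metric projection onto a nonempty closed convex set $\Omega$, and $\|A\|$ for the spectral norm. Expanding the squares gives, for all $x,a,z\in\mathbb R^n$ and $t\in\mathbb R$,

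$$\|x+t(a-x)-z\|^2=t\|a-z\|^2+t(t-1)\|a-x\|^2+(1-t)\|x-z\|^2. \tag{3}$$

The first lemma is classical.

**Lemma 1.** *For $x,p,z\in\mathbb R^n$, the inequalities*

$$\langle p-x,z-x\rangle\ge\|p-x\|^2, \tag{4}$$

$$\|p-z\|^2\le\|x-z\|^2-\|p-x\|^2 \tag{5}$$

*are equivalent. They hold if $p=P_\Omega(x)$ and $z\in\Omega$.*

*Proof.* For the equivalence, expand $\|(p-x)-(z-x)\|^2$. If $p=P_\Omega(x)$ and $z\in\Omega$, then $t\mapsto\|p+t(z-p)-x\|^2$ is smallest on $[0,1]$ at $t=0$. Hence $\langle p-x,z-p\rangle\ge0$, which is (4). □

The second lemma is needed only in Section 4. It uses the continuity of finite convex functions on $\mathbb R^n$ [15, Corollary 10.1.1].

**Lemma 2.** *Let $h:\mathbb R^n\to\mathbb R$ be convex. Suppose that $g^i\in\partial h(a^i)$ and $h(a^i)+\langle g^i,p^i-a^i\rangle\le0$ for all $i$. If $a^i\to a$ and $p^i\to a$, then $h(a)\le0$.*

*Proof.* The subgradient inequality at the reflection of $p^i$ in $a^i$ gives

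$$h(2a^i-p^i)\ge h(a^i)+\langle g^i,a^i-p^i\rangle\ge2h(a^i).$$

In the limit, $h(a)\ge2h(a)$. □

## 3. The Exact Algorithm and Its Convergence

We first recall Algorithm 5 of [6], giving names to its intermediate vectors.

**Algorithm 3.** Choose $x^0,x^1\in\mathbb R^N$. For $k=1,2,\dots$, set

$$y^k=x^k+\theta_k(x^k-x^{k-1}),\qquad r^k=P_Q(Ay^k)-Ay^k, \tag{6}$$

$$w^k=y^k+\lambda_kA^Tr^k,\qquad x^{k+1}=P_C(w^k), \tag{7}$$

where $\lambda_k=\|r^k\|^2/\|A^Tr^k\|^2$.

*Remark 4.* If $A^Tr^k=0$, the value of $\lambda_k$ has no effect on the iterates, and we take $\lambda_k=0$.

**Theorem 5** ([6, Theorem 7]). *If $S\ne\emptyset$ and (2) holds, then the sequence $\{x^k\}$ of Algorithm 3 converges to a point of $S$.*

*Proof.* Let $z\in S$. Since $Az\in Q$, Lemma 1 gives

$$\langle A^Tr^k,z-y^k\rangle=\langle r^k,Az-Ay^k\rangle\ge\|r^k\|^2. \tag{8}$$

In particular, $A^Tr^k=0$ only if $r^k=0$. So in all cases $\|r^k\|^2=\|A^Tr^k\|\,\|w^k-y^k\|$, and hence

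$$\|r^k\|\le\|A\|\,\|w^k-y^k\|. \tag{9}$$

Multiplying (8) by $\lambda_k$ gives (4) for $(x,p)=(y^k,w^k)$. Since $z\in C$, (4) also holds for $(x,p)=(w^k,x^{k+1})$. Applying (5) to both pairs, we get

$$\|x^{k+1}-z\|^2\le\|y^k-z\|^2-\rho_k,\qquad \rho_k:=\|w^k-y^k\|^2+\|x^{k+1}-w^k\|^2. \tag{10}$$

Now put $s=1/(1-\theta)$ and

$$s_k=1+\theta_{k+1}+\theta_{k+1}\theta_{k+2}+\cdots,\qquad u^k=x^k+s_k(y^k-x^k). \tag{11}$$

Then $1\le s_k\le s$ and $s_k-1=\theta_{k+1}s_{k+1}$, so

$$u^{k+1}=x^{k+1}+s_{k+1}\theta_{k+1}(x^{k+1}-x^k)=x^k+s_k(x^{k+1}-x^k). \tag{12}$$

Thus the dilation with center $x^k$ and ratio $s_k$ carries $y^k$ to $u^k$ and $x^{k+1}$ to $u^{k+1}$. Apply (3) to these two points, subtract, and use (10):

$$\begin{aligned}
\|u^{k+1}-z\|^2-\|u^k-z\|^2
&=s_k\big(\|x^{k+1}-z\|^2-\|y^k-z\|^2\big)\\
&\quad+s_k(s_k-1)\big(\|x^{k+1}-x^k\|^2-\|y^k-x^k\|^2\big)\\
&\le-\rho_k+s^2\theta_{k+1}\|x^{k+1}-x^k\|^2.
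\end{aligned} \tag{13}$$

In other words, for every $z\in S$,

$$V_k(z):=\|u^k-z\|^2+s^2\sum_{j>k}\theta_j\|x^j-x^{j-1}\|^2\quad\text{satisfies}\quad 0\le V_{k+1}(z)\le V_k(z)-\rho_k. \tag{14}$$

Hence $\{u^k\}$ is bounded and $\rho_k\to0$, so $x^{k+1}-y^k\to0$ and, by (9), $r^k\to0$. Also $y^k-x^k\to0$ by (2), and therefore $u^k-x^k\to0$. Choose a subsequence $u^{k_i}\to\bar x$. Then

$$x^{k_i}\to\bar x,\qquad x^{k_i+1}\to\bar x,\qquad Ay^{k_i}+r^{k_i}\to A\bar x. \tag{15}$$

The last two sequences lie in the closed sets $C$ and $Q$, so $\bar x\in S$.

By (14), $V_k(\bar x)$ is nonincreasing. It tends to $0$ along $\{k_i\}$, and so it tends to $0$. Thus $u^k\to\bar x$, and $x^k\to\bar x$. □

## 4. The Relaxed Algorithm and Its Convergence

In this section, as in [3, 6], the sets satisfy the following assumptions.

(H1) $C=\{x\mid c(x)\le0\}$ and $Q=\{y\mid q(y)\le0\}$ are nonempty, where $c:\mathbb R^N\to\mathbb R$ and $q:\mathbb R^M\to\mathbb R$ are convex.

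(H2) A subgradient of $c$, and one of $q$, is available at each point.

The following is Algorithm 8 of [6].

**Algorithm 6.** At step $k$, choose $\xi^k\in\partial c(x^k)$ and $\eta^k\in\partial q(Ax^k)$. Carry out the step of Algorithm 3 with $C$ and $Q$ replaced by

$$\begin{aligned}
C_k&=\{x\mid c(x^k)+\langle\xi^k,x-x^k\rangle\le0\},\\
Q_k&=\{y\mid q(Ax^k)+\langle\eta^k,y-Ax^k\rangle\le0\}.
\end{aligned} \tag{16}$$

*Remark 7.* In the text of [6] available to us, the relaxed method is displayed with $\theta\in[0,1]$ and with the numerator of $\lambda_k$ not squared. The proof there uses $\theta<1$ and the squared numerator (see its formulas (45) and (35)), and we do the same. Both readings are forced, as two examples with $N=M=1$, $A=1$, and $c\equiv-1$ show.

(a) Let $q\equiv-1$, $x^0=0$, $x^1=1$, and $\theta_k=k/(k+1)$. Then $x^k-x^{k-1}=1/k$, so the series in (2) converges while $x^k\to\infty$.

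(b) Let $q(y)=|y|$, $x^1=1/2$, and $\theta_k=0$. With the unsquared numerator, the iterates alternate between $1/2$ and $-1/2$.

**Theorem 8** ([6, Theorem 10]). *If (H1) and (H2) hold, $S\ne\emptyset$, and (2) holds, then the sequence $\{x^k\}$ of Algorithm 6 converges to a point of $S$.*

*Proof.* The sets $C_k$ and $Q_k$ are closed and convex, and they contain $C$ and $Q$ by the subgradient inequality. So every $z\in S$ has $z\in C_k$ and $Az\in Q_k$. The proof of Theorem 5 uses nothing else about the sets, except in the sentence that deduces $\bar x\in S$ from (15).

We now have $x^{k+1}\in C_k$ and $Ay^k+r^k\in Q_k$. By (15) and (16), Lemma 2 applies to $h=c$ with $(a^i,p^i)=(x^{k_i},x^{k_i+1})$, and to $h=q$ with $(a^i,p^i)=(Ax^{k_i},Ay^{k_i}+r^{k_i})$. Hence $c(\bar x)\le0$ and $q(A\bar x)\le0$, that is, $\bar x\in S$. □

*Remark 9.* Although the proofs above do not need this, Theorems 5 and 8 remain true if the series in (2) is replaced by the termwise smaller series

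$$\sum_k\theta_k^2\|x^k-x^{k-1}\|^2=\sum_k\|y^k-x^k\|^2,$$

still with $0\le\theta_k\le\theta<1$. Indeed, put $e^k=x^{k+1}-y^k$ and $b^k=(u^k-y^k)+(u^{k+1}-x^{k+1})$. By (11), $\sum_k\|b^k\|^2<\infty$. Moreover, $u^{k+1}-u^k=s_ke^k$ and

$$\langle e^k,b^k\rangle\le\tfrac14\|e^k\|^2+\|b^k\|^2\le\tfrac12\rho_k+\|b^k\|^2.$$

Factoring the difference of squares and using (10), we obtain

$$\|u^{k+1}-z\|^2-\|u^k-z\|^2=s_k\big(\|x^{k+1}-z\|^2-\|y^k-z\|^2+\langle e^k,b^k\rangle\big)\le-\tfrac12\rho_k+s\|b^k\|^2.$$

So $V_k(z)=\|u^k-z\|^2+s\sum_{j\ge k}\|b^j\|^2$ satisfies the inequalities in (14) with $\rho_k/2$ in place of $\rho_k$, and the rest is unchanged.

## 5. Concluding Remarks

For a consistent SFP in Euclidean space and under (2), both convergence theorems of [6] follow from the single inequality (14). The step from (10) to (14) does not use the structure of the SFP. It therefore applies to any iteration with the same extrapolation that satisfies (2) and an estimate of the form (10) with $\rho_k\ge0$. As in [6], the summability in (2) is a condition on the iterates. It can be enforced during the computation by choosing $\theta_k\in[0,\theta]$ with $\theta_k\|x^k-x^{k-1}\|^2\le k^{-2}$.
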